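# NUMERICAL STABILITY AND WELL-BEHAVIOR OF A SAFEGUARDED BROYDEN ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Broyden's iteration for N real equations when the errors in the function values do not die out. The update is left unchanged. We only limit the growth of the steps and confine the iterates to a ball around the starting point, which must contain the solution well inside it.

Suppose that, after multiplication by an unknown matrix, the value at x differs from $x-\alpha$ by at most $\varepsilon\|x-\alpha\|+\delta$, with $\varepsilon\le1/32$. For $\delta=0$ the iteration converges to α from every initial matrix, with asymptotic factor at most $15\varepsilon$. No deterministic method can guarantee a factor below $\varepsilon/2$. For δ small compared with the ball, a weighted mean of the trial points comes within $70\delta$ of α. In floating point arithmetic, for smooth F, a small enough ball and high enough precision, this mean is well-behaved under the assumption on the evaluation of F that is used for Newton iteration.

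Without the safeguard, Broyden's iteration can break down under arbitrarily small relative errors, and even in exact arithmetic for a $C^1$ map. Broyden's second ("bad") iteration can stall at an arbitrarily large multiple of δ even with the safeguard.

## 1. INTRODUCTION

An iteration for $F(x;d)=0$, where d is a data vector, only sees computed values of F. Wozniakowski (1975) calls it *numerically stable* if its final error is comparable to the effect of rounding d and the solution. He calls it *well-behaved* if a point near its result solves a problem with nearby data. He proved that Newton iteration is well-behaved whenever the evaluation of F is, and did the same for a safeguarded secant iteration in one unknown.

For systems, the theory of the interpolatory secant method depends on the position of the iterates; see Gragg and Stewart (1976) and Jankowska (1979). The secant method in common use is that of Broyden (1965), whose steps need not be in general position. Its theory, due to Broyden, Dennis and Moré (1973), requires the errors in the difference quotients to have a small sum, so that the matrices stay close to the Jacobian. Rounding errors, persistent relative errors and lack of smoothness each destroy this property.

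We show that the matrices need not stay close to the Jacobian. Section 2 describes the errors, and Section 3 a simple safeguard which is inactive in the classical situation. For relative errors $\varepsilon\le1/32$ and $\|x_0-\alpha\|\le R/4$, where R is the radius of the ball, Section 4 proves
$$\|x_n-\alpha\|\le4R\,(15\varepsilon+8D/\sqrt n)^n .$$
Here D measures the error of the initial matrix and may be arbitrarily large. For $n\ge D^2$ and $N\ge2n+2$, no deterministic method can improve this bound except in its numerical constants.

Section 5 allows additional errors from any small symmetric convex set. The error of a weighted mean of the trial points lies, up to an explicit remainder, in four times that set. The algorithm knows neither the size nor the shape of the set. This gives well-behavior for every data vector for which the evaluation of F is well-behaved. Section 6 gives the two counterexamples.

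The closest earlier work is Dennis and Walker (1984). They prove that, from good initial approximations, quasi-Newton iterates with inaccurate values improve until a limiting accuracy is reached. We also follow the iteration after that point, when the updates are dominated by errors. Ypma (1983) and Tisseur (2001) treat rounding in Newton-like iterations, and Griewank (1987) treats Broyden-like iterations under weakened smoothness. Xie, Byrd and Nocedal (2020) stabilize the BFGS update by lengthening the differences, which requires an estimate of the error level. Vasin et al. (2025) treat persistent relative errors, measured differently from ours, for the extragradient method.

Several of our tools are known.

- Step bounds go back to Powell (1970). For globalizations with exact values see Moré and Trangenstein (1976) and Li and Fukushima (2000).
- The normalization by the Jacobian is used by Deuflhard, Freund and Walter (1990).
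- The identity in Lemma 3.1 is the projection property of Broyden's update. Its use with persistent errors comes from adaptive filtering; see Sayed and Rupp (1996) and Hassibi, Sayed and Kailath (1996).
- Local rates of the form $(C/\sqrt n)^n$, for exact values and smooth F, are due to Lin, Ye and Zhang (2021).

## 2. COMPUTED VALUES

We work in $\mathbb R^N$ with the Euclidean norm and the closed unit ball U. The Frobenius norm is $\|\cdot\|_F$. The norm of the data vector is arbitrary.

Let $\zeta=2^{-t}$ be the relative precision. The assumption of Wozniakowski (1975) on the evaluation of F is
$$\mathrm{fl}(F(x;d))=(I+\Delta F)\,F(x+\Delta x;\,d+\Delta d),\tag{2.1}$$
where $\|\Delta F\|\le K_F\zeta$, $\|\Delta x\|\le K_x\zeta\|x\|$ and $\|\Delta d\|\le K_d\zeta\|d\|$. At a simple zero $\alpha\ne0$ put
$$G=F_x'(\alpha;d)^{-1}F_d'(\alpha;d),\qquad \operatorname{cond}(F;d)=\|G\|\,\|d\|/\|\alpha\|.$$

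An iteration with result $\hat x$ is numerically stable if $\|\hat x-\alpha\|\le\zeta\|\alpha\|(k_1+k_2\operatorname{cond}(F;d))+O(\zeta^2)$. It is well-behaved if $F(\hat x+\delta x;d+\delta d)=O(\zeta^2)$ for some $\|\delta x\|\le k_3\zeta\|\hat x\|$ and $\|\delta d\|\le k_4\zeta\|d\|$. The constants $k_i$ must not depend on F.

Most of our results need less than (2.1). Fix a point α, a nonsingular matrix A, and a nonempty compact convex set $\Omega=-\Omega\subset\delta U$.

**Definition 2.1.** A pair (x, g), consisting of a point and a computed value, is *(ε, Ω)-accurate* if
$$A^{-1}g-(x-\alpha)\in\Omega+\varepsilon\|x-\alpha\|\,U.\tag{2.2}$$

**Example 2.1.** Let $F(\alpha)=0$ and let $x-A^{-1}F(x)$ have Lipschitz constant ε. Then exact values are (ε, {0})-accurate. The map F need not be differentiable.

**Example 2.2.** Let $F(x)=Ax-b$ be computed with a componentwise error of at most $c\zeta(|A||x|+|b|)$. Since $|x|\le|\alpha|+|x-\alpha|$, condition (2.2) holds with
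$$\Omega=\{A^{-1}f:\ |f|\le c\zeta(|A||\alpha|+|b|)\},\qquad\varepsilon=c\zeta\,\big\||A^{-1}||A|\big\|.$$

Note that ε is measured after multiplication by $A^{-1}$. A relative error measured directly in g may contribute up to $\|A\|\|A^{-1}\|$ times its size.

## 3. SAFEGUARDED BROYDEN ITERATION

**Algorithm.** Choose a point $x_0$, any N×N matrix $B_0$, and a radius $R>0$. Let $g_0$ be the computed value at $x_0$, and let $\ell_0=4R$. For $k=0,1,\dots$ do the following.

(i) If $B_ks=-g_k$ has a solution of length at most $\ell_k$, take it as $s_k$. Otherwise scale a solution to length $\ell_k$. If there is no solution, take a null vector of $B_k$ of length $\ell_k$.

(ii) Compute the value $g_k'$ at the trial point $z_k=x_k+s_k$. With $y_k=g_k'-g_k$ put
$$B_{k+1}=B_k+(y_k-B_ks_k)s_k^T/\|s_k\|^2,\qquad\ell_{k+1}=\min(2\|s_k\|,4R).$$

(iii) If $\|z_k-x_0\|\le R$, put $(x_{k+1},g_{k+1})=(z_k,g_k')$. Otherwise put $(x_{k+1},g_{k+1})=(x_0,g_0)$. ∎

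Each step costs one evaluation. The matrix is never reset and no update is skipped. The algorithm uses none of A, ε, δ, Ω.

Suppose that the values are exact, F′ is Lipschitz, $\|x_0-\alpha\|\le R/4$, and $x_0,B_0$ are close enough to $\alpha,F'(\alpha)$. Then Broyden's errors decrease by a factor of at least four per step (Broyden, Dennis and Moré (1973)), and the safeguard never acts.

To cover rounding in the algorithm itself, we analyze a wider class of sequences, which we call *runs*. In a run $z_k$, $y_k$ and $\ell_k$ are defined as above, and
$$B_ks_k=-\theta_kg_k,\qquad B_{k+1}=B_k+(y_k-B_ks_k)s_k^T/\|s_k\|^2+\Phi_k.\tag{3.1}$$
Each step is of one of two kinds:

- *full*: $\theta_k=1$ and $\|s_k\|\le\ell_k$;
- *shortened*: $0\le\theta_k<1$ and $\|s_k\|=\ell_k$.

Each trial point is also of one of two kinds:

- *accepted*: $z_k$ and $x_{k+1}$ lie in $x_0+RU$, $\|x_{k+1}-z_k\|\le\delta$, and $g_{k+1}=g_k'$;
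- *rejected*: $\|z_k-x_0\|\ge R/2$ and $(x_{k+1},g_{k+1})=(x_0,g_0)$.

The algorithm with exact linear algebra gives a run with $\Phi_k=0$.

**Assumption H.** We have $\|x_0-\alpha\|\le R/4$. The pairs $(x_k,g_k)$ and $(z_k,g_k')$ are $(\varepsilon_k,\Omega)$-accurate, with $\varepsilon_k\le\varepsilon\le1/32$. Finally,
$$\|A^{-1}B_0-I\|_F+\sum_k\|A^{-1}\Phi_k\|_F\le D.$$

If $g_k=0$ we stop and return $x_k$. Then (2.2) gives $\|x_k-\alpha\|\le2\delta$ and $x_k-\alpha\in\Omega+2\varepsilon\delta U$, which is at least as good as every error bound below. We therefore assume $g_k\ne0$, so that $s_k\neq0$.

Multiplying all values and matrices on the left by $A^{-1}$ does not change the points of a run. In the two lemmas and in Theorems 4.1 and 5.1 we may thus take $A=I$. Put
$$u_k=x_k-\alpha,\quad v_k=z_k-\alpha,\quad e_k=g_k-u_k,\quad E_k=B_k-I,\quad\lambda_k=1/\|s_k\|,$$
$$a_k=\lambda_kE_ks_k,\qquad\nu_k=\lambda_k(y_k-s_k),\qquad\rho_k=\lambda_k\|v_k\|.$$
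For a fixed n and a sequence c, write $[c]=(\sum_{k<n}\|c_k\|^2)^{1/2}$. Put
$$W=[\lambda]^2,\qquad\bar\varepsilon_n=\Big(\frac1n\sum_{k<n}\varepsilon_k^2\Big)^{1/2}.$$

**Lemma 3.1.** Let a run satisfy H. Let M be the identity or a unit row vector. Then
$$\big(\|ME_n\|_F^2+[Ma]^2\big)^{1/2}\le D+[M\nu].$$

*Proof.* With $w=\lambda_ks_k$, the update reads $E_{k+1}-\Phi_k=E_k(I-ww^T)+\nu_kw^T$. By the theorem of Pythagoras,
$$\|M(E_{k+1}-\Phi_k)\|_F^2+\|Ma_k\|^2=\|ME_k\|_F^2+\|M\nu_k\|^2.$$
Let $X_n$ be the left side of the assertion. Then
$$X_{k+1}\le(X_k^2+\|M\nu_k\|^2)^{1/2}+\|\Phi_k\|_F.$$
The lemma follows by induction, since $((p+q)^2+r^2)^{1/2}\le p+(q^2+r^2)^{1/2}$ for $p,q\ge0$. ∎

Thus $E_k$ may become large, but in the directions actually used it is, in mean square and apart from D, no larger than the errors of the difference quotients. The safeguard turns this into a bound on the points.

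**Lemma 3.2.** Let a run satisfy H. Then
$$[\rho]\le\tfrac52\big(D+2\bar\varepsilon_n\sqrt n+\tfrac72\delta\sqrt W\big).\tag{3.2}$$
For $k\ge1$ the ratio $\sigma_k=\|s_k\|/\|s_{k-1}\|$ satisfies
$$\sigma_k\le\rho_{k-1}+2\rho_k+\delta\lambda_{k-1}.\tag{3.3}$$

*Proof.* A rejected point has $\|v_k\|\ge R/4\ge\|u_0\|$. Hence, whether or not $z_k$ is accepted,
$$\|u_{k+1}\|\le\|v_k\|+\delta.\tag{3.4}$$
It follows that $\|s_k\|\le\|v_{k-1}\|+\delta+\rho_k\|s_k\|$. Dividing by $\|s_{k-1}\|$ and using $\sigma_k\le2$ gives (3.3).

Since $\lambda_k\|u_k\|\le\rho_k+1$ and $y_k-s_k=(g_k'-v_k)-e_k$, condition (2.2) yields
$$\lambda_k\|e_k\|\le\delta\lambda_k+\varepsilon_k(\rho_k+1),\qquad\|\nu_k\|\le2\delta\lambda_k+\varepsilon_k(2\rho_k+1).\tag{3.5}$$
The first equation of (3.1) can be written as
$$v_k=(1-\theta_k)u_k-\theta_ke_k-E_ks_k.\tag{3.6}$$

We estimate $b_k=(1-\theta_k)\lambda_k\|u_k\|$ in three cases.

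- For a full step, $b_k=0$.
- For a shortened step with $\|s_k\|=2\|s_{k-1}\|$, (3.4) gives $b_k\le(\rho_{k-1}+\delta\lambda_{k-1})/2$.
- For any other shortened step, $\|s_k\|=4R$, and either $k=0$ or $\|s_{k-1}\|>2R$. In the latter case $z_{k-1}$ was rejected. So $x_k=x_0$, $\|u_k\|\le R/4$ and $\|v_k\|\ge15R/4$. Hence $b_k\le\rho_k/15$.

Therefore
$$[b]\le\big(\tfrac14+\tfrac1{225}\big)^{1/2}[\rho]+\tfrac12\delta\sqrt W\le0.505[\rho]+\tfrac12\delta\sqrt W.$$
By (3.6), (3.5) and Lemma 3.1,
$$[\rho]\le[b]+[\lambda e]+D+[\nu]\le(0.505+3\varepsilon)[\rho]+D+2\bar\varepsilon_n\sqrt n+\tfrac72\delta\sqrt W.$$
Since $0.505+3/32<3/5$, this proves (3.2). ∎

## 4. CONVERGENCE UNDER RELATIVE ERRORS

**Theorem 4.1.** If a run satisfies H with $\delta=0$, then for all $n\ge1$
$$\|x_n-\alpha\|\le\|z_{n-1}-\alpha\|\le4R\Big(15\bar\varepsilon_n+\frac{8D}{\sqrt n}\Big)^n.\tag{4.1}$$

*Proof.* The first inequality is (3.4). Next,
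$$\|v_{n-1}\|=\|s_0\|\,\sigma_1\cdots\sigma_{n-1}\,\rho_{n-1}.$$
By (3.3) the last n factors have sum at most $3\sum_{k<n}\rho_k\le3\sqrt n\,[\rho]$. By the inequality of the arithmetic and geometric means, their product is at most $(3[\rho]/\sqrt n)^n$. Now use (3.2) and $\|s_0\|\le4R$. ∎

If (2.2) holds on all of $\mathbb R^N$, the theorem is global: $x_0$ and $B_0$ are arbitrary, and R only has to be large enough. For exact values we obtain superlinear convergence under a very weak hypothesis.

**Corollary 4.2.** Let F be defined near its zero α and differentiable at α, with nonsingular derivative. Let R be small enough and $\|x_0-\alpha\|\le R/4$. Then for every $B_0$ the algorithm, in exact arithmetic, either stops at α or satisfies $\|x_n-\alpha\|^{1/n}\to0$.

*Proof.* Take $A=F'(\alpha)$. All points of the run lie in $\alpha+6RU$, so H holds with $\delta=0$ for small R. By (4.1), $x_k$ and $z_k$ tend to α. We may then choose $\varepsilon_k\to0$. Thus $\bar\varepsilon_n\to0$, and (4.1) applies again. ∎

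Neither term in (4.1) can be avoided by another method. The second construction below is the standard one for Krylov information; see Nemirovsky (1991).

**Theorem 4.3.** Let $x_0=0$ and $B_0=I$. Let a deterministic method use n values at adaptively chosen points and return $\hat x$.

(i) For every N and $0<\varepsilon\le1/2$ there are α, with $\|\alpha\|\le R/4$, and (ε, {0})-accurate values with $A=I$, for which
$$\|\hat x-\alpha\|\ge\tfrac R4(\varepsilon/2)^n.$$

(ii) If $n\ge D^2$ and $N\ge2n+2$, there is a map $F(x)=A(x-\alpha)$, with $\|\alpha\|\le R/4$ and $\|A^{-1}-I\|_F\le D$, whose exact values give
$$\|\hat x-\alpha\|\ge\tfrac R8\big(D/(2\sqrt n)\big)^n.$$

*Proof.* (i) We maintain a segment of possible solutions. Initially it has length R/2 and center 0. Suppose it has length h when the method asks for the value at x. One of its ends is at distance at least h/2 from x. Keep the piece of length εh/2 at that end, and answer x minus the midpoint of the piece.

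For every α in the piece, the error of this answer is at most εh/4, while $\|x-\alpha\|\ge h/4$. After n answers, take for α the end farther from $\hat x$.

(ii) Let $p_1,\dots,p_n$ be the points chosen, and let $p_{n+1}=\hat x$. Once $p_j$ is known, choose a unit vector $f_j$ orthogonal to $p_1,\dots,p_j$ and $f_1,\dots,f_{j-1}$. With $q=D/(2\sqrt n)\le1/2$ put
$$S=\sum_{j\le n}f_{j+1}f_j^T,\qquad A=I-qS,\qquad F(x)=Ax-\tfrac R8f_1.$$
The value $F(p_j)$ involves only $p_j$ and $f_1,\dots,f_j$, so the construction is consistent.

We have $\|A^{-1}-I\|_F=q\|A^{-1}S\|_F\le D$. The zero $\alpha=\frac R8\sum_{j=0}^nq^jf_{j+1}$ has norm at most R/4. The component of $\alpha-\hat x$ along $f_{n+1}$ is $Rq^n/8$. ∎

## 5. NUMERICAL STABILITY AND WELL-BEHAVIOR

When $\delta>0$, an individual iterate may move away from α after the error level has been reached. We therefore take as the result the mean
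$$\bar x_n=\frac1{V_n}\sum_{k<n,\ k\text{ full}}\frac{z_k}{\|s_k\|^2},\qquad V_n=\sum_{k<n,\ k\text{ full}}\frac1{\|s_k\|^2}.\tag{5.1}$$
It requires no further evaluation.

**Theorem 5.1.** Let a run satisfy H with $0<\delta\le R/100$, and put
$$n_0=\max\{3600(D+1)^2,\ 4\ln(R/\delta)\}.$$
Suppose that $n\ge n_0$ or $(200\delta)^2V_n\ge n_0$. Then
$$V_n^{-1/2}\le300\,\delta/\sqrt n,\tag{5.2}$$
$$\|\bar x_n-\alpha\|\le70\,\delta,\tag{5.3}$$
$$\bar x_n-\alpha\in4\,\Omega+\big(DV_n^{-1/2}+800\,\varepsilon\delta\big)U.\tag{5.4}$$

*Proof.* We first show that
$$(200\delta)^2W\ge\max(n,n_0).\tag{5.5}$$
For $n<n_0$ this follows from $W\ge V_n$. Let $n\ge n_0$ and suppose that $(200\delta)^2W<n$. Put $\sigma_0=\|s_0\|/(4R)\le1$. Lemma 3.2 gives
$$\frac1n\sum_{k<n}\sigma_k\le\frac1n+\frac{3[\rho]+\delta\sqrt W}{\sqrt n}\le\frac{7.5(D+1)}{\sqrt n}+\frac{15}{32}+\frac{27.25}{200}<\frac34.$$
Consequently
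$$200\delta/\sqrt n<W^{-1/2}\le\|s_{n-1}\|\le4R(3/4)^n.$$
Since $\sqrt n(3/4)^n\le3e^{-n/4}\le3\delta/R$, this is a contradiction. So (5.5) holds.

From (5.5) we have $\sqrt n\le200\delta\sqrt W$ and $D\le\frac{10}3\delta\sqrt W$. Then (3.2) gives
$$[\rho]\le49\,\delta\sqrt W.\tag{5.6}$$

Shortened steps of length $2\|s_{k-1}\|$ contribute at most W/4 to W. Those of length 4R contribute at most
$$n/(16R^2)\le(50\delta/R)^2W\le W/4.$$
Hence $V_n\ge W/2$, and (5.2) follows from (5.5). By the Cauchy–Schwarz inequality,
$$\|\bar x_n-\alpha\|\le[\rho]/\sqrt{V_n}\le49\sqrt2\,\delta,$$
which proves (5.3).

To prove (5.4), fix a unit vector w and let $h=\max_{e\in\Omega}w^Te$. As in (3.5),
$$\lambda_k|w^Te_k|\le h\lambda_k+\varepsilon(\rho_k+1),\qquad|w^T\nu_k|\le2h\lambda_k+\varepsilon(2\rho_k+1).$$
For a full step, (3.6) reads $\lambda_kv_k=-\lambda_ke_k-a_k$. Lemma 3.1 with $M=w^T$ therefore gives
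$$\Big(\sum_{k<n,\ k\text{ full}}\lambda_k^2(w^Tv_k)^2\Big)^{1/2}\le h\sqrt{V_n}+2h\sqrt W+D+\varepsilon\big(3[\rho]+2\sqrt n\big).$$
Divide by $\sqrt{V_n}$ and use (5.5), (5.6) and $W\le2V_n$. We get
$$w^T(\bar x_n-\alpha)\le(1+2\sqrt2)h+DV_n^{-1/2}+547\sqrt2\,\varepsilon\delta.$$
The right side is at most the support function, at w, of the compact convex set in (5.4). Since w is arbitrary, (5.4) follows. ∎

Inequality (5.3) expresses stability, and it holds after $O((D+1)^2+\ln(R/\delta))$ steps. The inclusion (5.4) expresses well-behavior, since it preserves the shape of Ω. The dimension does not appear in the constants.

For instance, in Example 2.2 with exact updates and small ζ, every limit point $\bar x$ of the means satisfies the componentwise bound
$$|A\bar x-b|\le4c\zeta(|A||\alpha|+|b|)+O(\zeta^2).$$

We now let all operations be rounded. We stop at the first n for which
$$V_n^{-1/2}\le\tau:=\zeta\|x_0\|/t,\tag{5.7}$$
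omit the last update, and return the computed mean $\hat x$. This test does not involve the condition number.

We assume that the computed quantities form a run with the following properties, where $C_1$ and $C_2$ depend only on N.

(a) The stored trial point differs from $z_k$ by at most $C_1\zeta\|\alpha\|$. It is the argument of the evaluation, and it becomes $x_{k+1}$ if accepted. Also $\|\hat x-\bar x_n\|\le C_1\zeta\|\alpha\|$.

(b) $B_0=B+O(\zeta)$ for the given starting matrix B, and
$$\|\Phi_k\|\le C_2\zeta(\|B_k\|+\|B_{k+1}-\Phi_k\|).$$

These correspond to assumptions (5.7) and (5.8) of Wozniakowski (1975). They describe a backward stable linear solver followed by direct evaluation of the update. Here $B_k$ is the matrix for which the computed step is exact, and its difference from the stored matrix is included in the terms $\Phi_k$. The update uses the step $s_k$ itself, not the difference of the stored points. Comparing with 3R/4 in step (iii) leaves room for rounding in that test.

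**Theorem 5.2.** Let $\alpha\ne0$ be a simple zero and $A=F_x'(\alpha;d)$. Let $6R\le\|\alpha\|$ and $\|x_0-\alpha\|\le R/4$. Suppose that F has a Lipschitz first derivative for $x\in\alpha+6RU$ and data near d. Let $L>0$ be a Lipschitz constant of $A^{-1}F_x'(\cdot\,;d)$ on this ball. Assume (2.1), (a) and (b), and put
$$\gamma=2K_x+C_1+1+K_d\operatorname{cond}(F;d).$$
For every starting matrix B and all sufficiently small ζ the following hold.

(i) If $LR\le1/128$, the iteration stops after $O(\gamma^2t^2)$ steps and is numerically stable:
$$\|\hat x-\alpha\|\le(70\gamma+C_1)\,\zeta\|\alpha\|.$$

(ii) If $LR\le1/(3200\gamma)$, it is well-behaved. More precisely, $F(\hat x+\delta x;d+\delta d)=0$ with
$$\|\delta x\|\le(8K_x+5C_1+7)\,\zeta\|\hat x\|,\qquad\|\delta d\|\le4K_d\,\zeta\|d\|.$$

*Proof.* In this proof the constants in "O" may depend on everything except ζ, the rounding errors and the step number.

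We begin with (2.2). All points x of the run satisfy $\|x-\alpha\|\le21R/4$. The value attached to x is computed at $x+\xi$, where $\|\xi\|\le C_1\zeta\|\alpha\|$. By (2.1) and Taylor's formula,
$$A^{-1}g-(x-\alpha)=\xi+\Delta x+G\Delta d+r,$$
$$\|r\|\le\tfrac L2\|x-\alpha\|^2+O(\zeta\|x-\alpha\|+\zeta^2).$$
For small ζ, (2.2) therefore holds with $\varepsilon=4LR\le1/32$, $\delta=\gamma\zeta\|\alpha\|\le R/100$, and
$$\Omega=\big\{p+Gq:\ \|p\|\le(2K_x+C_1+1)\zeta\|\alpha\|,\ \|q\|\le K_d\zeta\|d\|\big\}.$$

Next we bound the errors $\Phi_k$. Put
$$D=\|A^{-1}B-I\|_F+2,\qquad n^*=\max\{n_0,(300\delta/\tau)^2\}.$$
Then $n_0=O(t)$ and $\delta/\tau=\gamma t\|\alpha\|/\|x_0\|$. For large t, $n^*$ is at most an absolute multiple of $\gamma^2t^2$.

Suppose that (5.7) has not been met after n steps and that $\sum_{k<n-1}\|A^{-1}\Phi_k\|_F\le1$. These n steps, with the last update taken as exact, form a run satisfying H. By (5.2), $n<n^*$.

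Every full step so far is longer than τ, and hence so is every shortened step. Thus $\delta\sqrt W\le\sqrt n\,\delta/\tau=O(t^2)$. By (3.2), (3.5) and Lemma 3.1, both $B_{n-1}$ and $B_n-\Phi_{n-1}$ are $O(t^2)$. So (b) gives $\Phi_{n-1}=O(\zeta t^2)$.

The sum of fewer than $n^*$ such terms is $O(\zeta t^4)$, which tends to zero. By induction, for small ζ, Assumption H holds throughout and the iteration stops within $n^*+1$ steps.

At termination $(200\delta)^2V_n\ge(200\delta/\tau)^2\ge t^2\ge n_0$ for large t. So Theorem 5.1 applies, and (5.3) with (a) proves (i).

Under the hypothesis of (ii) we have $800\varepsilon\delta\le\zeta\|\alpha\|$. Also $D\tau\le\zeta\|\alpha\|$ for large t. By (5.4) and (a),
$$\hat x-\alpha=p+Gq,\qquad\|p\|\le(8K_x+5C_1+6)\zeta\|\alpha\|,\qquad\|q\|\le4K_d\zeta\|d\|.$$
By the implicit function theorem, $F(\cdot\,;d-q)$ has a zero of the form $\alpha+Gq+O(\zeta^2)=\hat x-p+O(\zeta^2)$. Call it $\hat x+\delta x$ and take $\delta d=-q$. Since $\|\hat x\|=\|\alpha\|+O(\zeta)$, this proves (ii). ∎

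The smaller radius in (ii) can be reached by applying the algorithm twice, with the result of (i) as the new starting point.

The step count in Theorem 5.2 is large. Stable accuracy is present after $O((D+1)^2+t)$ steps, but our bound on the remainder in (5.4) decreases only like $n^{-1/2}$. We do not claim that this count or the numerical constants are sharp.

## 6. INSTABILITY OF THE UNMODIFIED ITERATIONS

Without a safeguard, two equal computed values make the next matrix singular. This can already happen for $N=1$, once the errors are as large as the values. For $N\ge2$ there is a second mechanism, which acts however small the relative errors are.

**Theorem 6.1.** Let $N\ge2$ and $\varepsilon>0$. There is a $C^1$ map $F:\mathbb R^N\to\mathbb R^N$ with
$$F(0)=0,\qquad F'(0)=I,\qquad\|F'(x)-I\|\le\varepsilon\ \text{ for all }x,$$
and there are points $x^{(j)}\to0$ with $F'(x^{(j)})=I$, such that the following holds. Broyden's iteration without the safeguard, started from $x^{(j)}$ and $B_0=I$ and performed exactly, reaches a point of norm greater than j. One can arrange instead that it reaches a singular matrix.

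*Proof.* We construct the iterates in $\mathbb R^2\subset\mathbb R^N$. The matrices remain the identity on the orthogonal complement. Fix $0<\mu\le1/100$. We prescribe the values $g_k$ first and define F afterwards.

Put $w=s_k/\|s_k\|$ and $r=g_{k+1}/\|s_k\|$. We are free to choose $r\ne0$. Then
$$B_{k+1}=B_k+rw^T,\qquad\nu_k=(B_{k+1}-I)w,$$
and $s_{k+1}$ is parallel to $B_{k+1}^{-1}r$. The sign of w is immaterial, since we may change that of r.

Let $f=(1,0)^T$. We use two kinds of steps.

- A *push* by $\beta\ne0$ takes $r=\beta f$. If $B_k=I+fc^T$, it replaces c by $c+\beta w$, and the next direction is f.
- A *turn* to a unit vector w′ takes $r=\eta B_kw'$, with small $\eta>0$. Then $B_{k+1}=B_k(I+\eta w'w^T)$, and the next direction is w′.

Consider first the limit $\eta=0$, in which a turn does not change the matrix. Start with $g_0=-f$ and push by μ. We now have direction f and $c=(\mu,p)^T$, with $p=0$. From any such state do the following.

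1. Turn to $w'=(-p,\mu)^T/\sqrt{p^2+\mu^2}$, which is orthogonal to c.
2. Push by μ.
3. If $p>0$, push by $\mu p/\sqrt{p^2+\mu^2}$.

The direction is again f and the first component of c is again μ. The number p has increased by $\mu^2/\sqrt{p^2+\mu^2}\le\mu$. Repeat until p first exceeds 5/2. All these steps have $\|r\|\le\mu$ and $\|\nu_k\|=\mu$. The first component of c stays in $[0,\mu]$, so the matrices and their inverses have norm at most $1+\|c\|<4$.

For the matrix B now reached, the form $w^TB^{-1}w$ is positive at f and negative at $(1,1)^T$. Make a last turn to a unit vector at which it vanishes. Let m be the number of steps made so far.

This finite sequence of matrices and directions depends continuously on η. For small $\eta>0$ we therefore have
$$\|B_k\|,\ \|B_k^{-1}\|\le4\quad(k\le m),\qquad\|\nu_k\|\le2\mu,\quad\|g_{k+1}\|\le8\mu\|g_k\|\quad(k<m).$$

In step m take $r=w+\nu_m-B_mw$. Then
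$$\frac{\det B_{m+1}}{\det B_m}=1+w^TB_m^{-1}r=w^TB_m^{-1}(w+\nu_m)=:\omega.$$
For small η we can choose $\|\nu_m\|<\mu$ so that $\omega=0$. Then $r\neq0$ and $B_{m+1}$ is singular. An arbitrarily small change of $\nu_m$ instead makes ω nonzero and the next step
$$s_{m+1}=-\|s_m\|B_m^{-1}r/\omega$$
as long as we wish.

Translate the points so that $x_{m+1}=g_{m+1}$, and put $e_k=g_k-x_k$. Since $e_{k+1}-e_k=\|s_k\|\nu_k$, for $k\le m$ we get
$$\|e_k\|\le8\mu\sum_{i=k}^m\|g_i\|\le9\mu\|g_k\|.$$
It follows that $\|e_k\|\le10\mu\|x_k\|$ for $k\le m$, and that $\|x_{k+1}\|\le\|x_k\|/10$ for $k<m$. The balls with center $x_k$ and radius $\|x_k\|/10$, $k\le m$, are thus disjoint. They do not contain $x_{m+1}$, because $\|g_m\|/4\le\|s_m\|\le4\|g_m\|$.

Let χ be smooth, supported in U and equal to 1 near 0, with $0\le\chi\le1$ and $\|\nabla\chi\|\le2$. Put
$$P(x)=\sum_{k\le m}e_k\,\chi\big(10(x-x_k)/\|x_k\|\big).$$
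Then $x+P(x)$ takes the value $g_k$ at $x_k$ for $k\le m+1$. Moreover $\|P'\|\le200\mu$ and $P'(x_0)=0$. The support of P and the points $x_0,\dots,x_{m+1}$ lie in an annulus about 0, which can be chosen independently of the small number ω.

Carry out this construction for a sequence $\mu_j\to0$ with $200\mu_j\le\varepsilon$. Scale the configurations so that their annuli are disjoint and shrink to 0. Scaling does not change the matrices or the bound on P′. Then choose each $\omega_j$ so that $\|x_{m+2}\|>j$, or take $\omega_j=0$. The map $F(x)=x+\sum_jP_j(x)$ has all the stated properties. ∎

Since $\|F(x)-x\|\le\varepsilon\|x\|$, the same values may be regarded as values of the identity map with relative error ε. The theorem also shows that the Hölder condition on F′ in the classical local theory cannot be replaced by continuity. By Corollary 4.2, the safeguard removes this restriction. The example is a worst case: for small μ it needs a range of magnitudes far beyond the usual precisions.

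Finally we consider Broyden's second iteration,
$$s_k=-H_kg_k,\qquad H_{k+1}=H_k+(s_k-H_ky_k)y_k^T/\|y_k\|^2.$$
Like the Steffensen iteration in Wozniakowski (1975), it fails when an equation is multiplied by a small constant. This scaling leaves the condition number unchanged.

**Theorem 6.2.** Let $0<\eta<1$, $c>0$ and $\delta>0$. Let $F(x)=Ax$ with $A=\operatorname{diag}(1,c)$, and let $H_0=\operatorname{diag}(1,1-\eta)A^{-1}$. There are a starting point and values $g_k=F(x_k+\Delta x_k)$, with $\|\Delta x_k\|\le\delta$, for which all $H_k$ are nonsingular, the step lengths decrease, and
$$\|x_k\|\ge\eta\delta/(5c)\qquad\text{for all }k.$$

*Proof.* Put $\omega_k=g_k^Ty_k/\|y_k\|^2$. Since $H_{k+1}=H_k(I-g_{k+1}y_k^T/\|y_k\|^2)$, we have
$$\det H_{k+1}=-\omega_k\det H_k,\qquad s_{k+1}=\omega_kH_kg_{k+1}.\tag{6.1}$$

Let $a=\delta/4$, $x_0=(0,a/c)^T$ and $g_0=(a,a)^T$. Then $\|\Delta x_0\|=a$ and $x_1=(-a,\eta a/c)^T$. The vector $g^*=((2-\eta)a,\eta a)^T$ satisfies
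$$g^*\ne g_0,\qquad g_0^T(g^*-g_0)=0,\qquad\|A^{-1}g^*-x_1\|<3a.$$

Choose $g_1,g_2,\dots$ successively in a small open ball about $g^*$, with each $y_k$ nonzero and nearly, but not exactly, orthogonal to $g_k$. By (6.1), the matrices are nonsingular and the steps $s_1,s_2,\dots$ can be made decreasing, with arbitrarily small total length. If the ball and this length are small enough, then $\|A^{-1}g_k-x_k\|\le\delta$ and $\|x_k\|\ge\eta\delta/(5c)$ for all k. ∎

With $R=8\|x_0\|$ and small c, the safeguard never acts in this example. The second components of all the points are positive and can be kept above $\eta\delta/(5c)$, so taking a mean does not help. The error of the second iteration is therefore an unbounded multiple of δ as $c\to0$. For the same problems, Theorem 5.1 bounds the error of the safeguarded first iteration by $70\delta$.
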